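# Determining the Depth of Over-Smoothing for Aggregation over Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep graph neural networks (GNNs) tend to give all nodes nearly the same feature, which is known as over-smoothing. Zhou et al. proposed to counter it by aggregation over compact manifolds (ACM), which projects each neighborhood average onto a sphere or ellipsoid. We bound how many layers this can gain, for arbitrary inputs with a small Gaussian perturbation. On every strongly connected graph with $m$ nodes, spectral gap $\gamma$ and polynomially bounded parameters, ACM obeys the exponential bound of plain averaging after a delay of $O(\gamma^{-1}\log m)$ layers, provided the width is at least of that order. Earlier rates on general graphs need all inputs in a hemisphere, which for random inputs requires width linear in $m$. On undirected graphs of bounded degree, we prove that wide, deep ACM smooths random inputs as much as any local, sign-symmetric, sphere-valued network can. This gives an exact formula for the disagreement that survives on large graphs. It also shows that ACM over-smooths at a size-independent depth and width if and only if the graph family is hyperfinite. On expanders the delay is $\Theta(\log m)$.

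## 1 Introduction

A message-passing GNN alternates between averaging the features of neighboring nodes and transforming the result. Repeated averaging erases the differences between nodes, at a rate set by the spectral gap of the graph [2, 3, 4]. This over-smoothing limits the useful depth of the network.

Zhou et al. [1] trace the problem to *contracted aggregation*, in which the output stays in every ball that contains the inputs. They show that compactness of the feature space obstructs this property. Their method ACM therefore normalizes each average onto an ellipsoid, and it performs well in experiments with up to 120 layers.

The absence of contraction does not say what happens to typical inputs. Synchronization theory treats infinite depth: for closely related dynamics on spheres of dimension at least two, almost every input still converges to consensus [9, 11]. These results rest on the avoidance of saddle points and give no bound on the depth. In general, escaping saddle points can take exponential time [14]. They therefore leave open whether ACM postpones over-smoothing beyond any practical depth.

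In this work we show that, at sufficient width, it does not. Normalization multiplies features by data-dependent factors, whose accumulated effect we call the *gain*. We find a quantity that contracts in every layer, so features can stay apart only if the gain grows exponentially. We then show that the expected gain stays bounded while the depth is below half the width.

Our contributions are the following.

- We prove a depth bound for the collapse of all features on every strongly connected weighted graph, directed or not (Section 4). To our knowledge it is the first such bound on general graphs outside the hemisphere regime. On expanders it lowers the required width from linear to logarithmic in $m$.
- We prove that neighbors agree up to mean squared error $\varepsilon$ at depth and width $O(\varepsilon^{-1}\log m)$ on every undirected graph, whatever its gap. We also give asymptotically matching upper and lower bounds that do not depend on $m$ (Section 5).
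- We characterize the bounded-degree families on which ACM resists over-smoothing at every fixed depth and width, and compute the disagreement that remains (Sections 5 and 6).

Like the theory in [1], our upper bounds concern repeated aggregation. They do not cover attention or general trained transformations.

## 2 Related Work

**Over-smoothing in GNNs.** Spectral bounds for Euclidean aggregation appear in [2, 3, 4]. Normalization across nodes is analyzed in [5]. For normalization of each node, Wu et al. [6] write the dynamics as a product of nonnegative matrices, as we do. They prove exponential collapse for linearly independent inputs, and they also allow attention. Their hypothesis, like those for the exponential rates in [7], places the inputs in a hemisphere. For $m$ uniform points in width $n\le cm$, with $c<1/2$, this event is exponentially unlikely [8].

**Consensus on spheres.** Almost-global consensus in continuous time was proved in [9] and extended to all simply connected real Stiefel manifolds in [10]. It fails on manifolds that are not simply connected [13]. Thunberg and Sidorenko [11] study the same iteration as we do. For $n\ge3$ and symmetric, sufficiently diagonally dominant weights, they show that almost no input converges to a non-consensus fixed point. Directed graphs admit non-consensus attractors for $n=2,3$ [12].

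Rates are known for all-to-all mean-field coupling [15], and for second-order optimization methods that search for directions of escape [16]. Our use of the Lorentz group is inspired by the Möbius structure of the all-to-all model [17]. We use an inequality that holds on every graph.

**Local algorithms.** Our lower bound is a version of the correlation bounds for local algorithms [18]. A related local optimization problem is studied in [19]. Our entropy argument adapts the analysis of the Blahut–Arimoto algorithm [20]. Hyperfinite graph families were introduced in [21]. Their link with almost invariant vectors goes back to [22], and we prove the form we need by the rounding method of [23].

## 3 Preliminaries

**Graphs and weights.** Let $G$ be a strongly connected directed graph on $m\ge2$ nodes. Let $P$ be a row-stochastic matrix with $P_{ij}>0$ exactly when $i=j$ or $(i,j)$ is an edge. Write $\pi$ for its stationary distribution, $\pi_*=\min_i\pi_i$, and $p$ for its smallest positive entry.

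For a scalar or vector function $v$ on the nodes, put $\pi(v)=\sum_i\pi_iv_i$ and $\|v\|_\pi^2=\sum_i\pi_i|v_i|^2$. Let $\mu$ be the operator norm of $P$ on the functions with $\pi(v)=0$. The *spectral gap* is $\gamma=1-\mu^2>0$. Thus
$$\|Pv\|_\pi^2\le\mu^2\|v\|_\pi^2+\gamma\,|\pi(v)|^2. \tag{1}$$
We call the weights *undirected* if $w_{ij}=\pi_iP_{ij}$ is symmetric.

**Aggregation over spheres.** An embedding $\mathbf H^{(t)}$ has unit rows $x_1^{(t)},\dots,x_m^{(t)}\in\mathbb R^n$. We call $t$ the depth and $n$ the width. One ACM layer computes
$$x_i^{(t)}=\frac{1}{\ell_i^{(t)}}\sum_jP_{ij}x_j^{(t-1)},\qquad \ell_i^{(t)}=\Big|\sum_jP_{ij}x_j^{(t-1)}\Big|. \tag{2}$$
If $\ell_i^{(t)}=0$, node $i$ keeps its feature. *Plain averaging* means $\mathbf H\mapsto P\mathbf H$.

Up to a linear change of coordinates, (2) includes the aggregation of [1] on every ellipsoid, with either of its two attention-free weight matrices (Appendix A). We call these the *standard weights*. They are undirected.

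**Input features.** As in smoothed analysis [24], we fix arbitrary vectors $f_i$ with $|f_i|\le1$ and a noise level $\sigma\in(0,1]$. We put
$$z_i=f_i+\sigma g_i,\qquad \ell_i^{(0)}=|z_i|,\qquad x_i^{(0)}=z_i/|z_i|,$$
where the $g_i\sim N(0,I_n/n)$ are independent. No noise is added later. The case $f=0$, $\sigma=1$ gives *uniform inputs*.

Some perturbation is necessary. A cycle of length at least four, placed evenly along a great circle, is a fixed point for the standard weights.

**Measures of over-smoothing.** Global disagreement is measured by
$$\operatorname{diam}(\mathbf H)=\max_{i,j}|x_i-x_j|,\qquad \operatorname{sd}(\mathbf H)=\|x-\pi(x)\|_\pi .$$
Local disagreement is measured by the *spread*
$$e(\mathbf H)=\sum_i\pi_i\min_{|u|=1}\frac12\sum_jP_{ij}|x_j-u|^2=1-\sum_i\pi_i|(Px)_i| .$$
For undirected weights, the spread is equivalent to the usual Dirichlet energy $\mathcal E=\frac12\sum_{i,j}w_{ij}|x_i-x_j|^2$. More precisely (Appendix A),
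$$e\le\mathcal E\le e/\min_iP_{ii},\qquad e\le\operatorname{sd}^2. \tag{3}$$

## 4 Global Over-Smoothing

Section 4.1 bounds the amplification that normalization can produce. Section 4.2 shows that features stay apart only under exponential amplification. Section 4.3 combines the two facts. All proofs are in Appendix B.

### 4.1 The gain of normalization

**Definition 1 (Gain).** As long as all lengths $\ell_i^{(t)}$ are positive, the *gain matrices* are
$$K^{(0)}=\operatorname{diag}(1/\ell^{(0)}),\qquad K^{(t)}=\operatorname{diag}(1/\ell^{(t)})\,P\,K^{(t-1)}.$$
We write $h_i^{(t)}=\sum_kK_{ik}^{(t)}$.

These random matrices are nonnegative, and $x_i^{(t)}=\sum_kK^{(t)}_{ik}z_k$. At the fixed point on the cycle they grow exponentially. A perturbation of the input prevents this.

**Proposition 1.** *Let $0\le t\le n-2$. Almost surely, all lengths up to layer $t$ are positive. For every node $i$,*
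$$\Big(\sum_k\big(\mathbb EK_{ik}^{(t)}\big)^2\Big)^{1/2}\le\frac{n}{\sigma(n-t-1)}.$$
*In particular, if $t+1\le n/2$, then $\mathbb EK^{(t)}_{ik}\le2/\sigma$ and $\mathbb Eh_i^{(t)}\le2\sqrt m/\sigma$.*

The first bound does not depend on the graph. The reason is that each normalization removes only one of $n$ directions from a derivative. A large gain would therefore force a large expected divergence, which a bounded function of Gaussian inputs cannot have.

### 4.2 A contraction that survives compactness

**Definition 2 (Conformal spread).** For an embedding $\mathbf H$ and a positive function $h$ on the nodes, let
$$N(\mathbf H,h)=\inf_{r\ge0,\ |u|=1}\left(\sum_i\pi_i\Big(\frac{\cosh r+\langle u,x_i\rangle\sinh r}{h_i}\Big)^2\right)^{1/2}.$$

**Proposition 2.** *Let $\mathbf H'$ be obtained from $\mathbf H$ by one layer with positive lengths $\ell_i$. Put $h_i'=(Ph)_i/\ell_i$. Then*
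$$\operatorname{sd}(\mathbf H)\le\sqrt2\,\|h\|_\pi\,N(\mathbf H,h),\qquad N(\mathbf H',h')^2\le\Big(1-\frac\gamma2\Big)N(\mathbf H,h)^2 .$$

So ACM has a global contraction once the gain is recorded along with the features. This statement is deterministic and holds in every width.

### 4.3 Over-smoothing after a logarithmic delay

**Theorem 1.** *For every $G$, $P$, $f$ and $\sigma$ as in Section 3, the following hold.*

1. *If $t+1\le n/2$, then*
$$\mathbb E\operatorname{sd}(\mathbf H^{(t)})\le\frac{10m}{\sigma}\,e^{-\gamma t/4}.$$
2. *Let $\delta\in(0,1)$ and*
$$T=\left\lceil\frac4\gamma\log\frac{23\,m}{\sigma\delta\sqrt{\gamma\pi_*}}\right\rceil .$$
*If $n\ge2T+2$, then with probability at least $1-\delta$,*
$$\operatorname{diam}(\mathbf H^{(T+s)})\le\mu^{s}\qquad\text{for all }s\ge0 .$$

Plain averaging satisfies $\operatorname{diam}(P^s\mathbf H)\le2\mu^s/\sqrt{\pi_*}$. After $T$ layers, ACM therefore obeys a bound with the same exponential rate. If $\sigma,\delta,\gamma,\pi_*\ge m^{-O(1)}$, then $T=O(\gamma^{-1}\log m)$. The theorem needs neither symmetry nor diagonal dominance of the weights.

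## 5 Local Over-Smoothing

Theorem 1 requires a large width when the gap is small. We now give bounds that do not involve the gap. From here on the weights are undirected.

### 5.1 A floor for all local networks

**Definition 3 (Local profile).** An *$r$-local profile* is a nonnegative $m\times m$ matrix $Y$ whose rows $Y_i$ are unit vectors, with $Y_{ik}=0$ whenever $\operatorname{dist}(i,k)>r$. We put
$$\operatorname{val}(Y)=\sum_{i,j}w_{ij}\langle Y_i,Y_j\rangle,\qquad \rho_r(G)=\max_{Y\ r\text{-local}}\operatorname{val}(Y).$$

The numbers $\rho_r\in(0,1]$ are nondecreasing in $r$ and depend only on the weighted graph.

An *odd network of depth $t$* assigns to each node $i$ a unit vector $F_i(\mathbf H)$. This vector must be a measurable function of the inputs within distance $t$ of $i$, and must satisfy $F_i(-\mathbf H)=-F_i(\mathbf H)$. ACM is an example. Bias-free linear maps, $\tanh$ activations and skip connections are also allowed before the final normalization.

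**Proposition 3.** *For uniform inputs of any width, every odd network $F$ of depth $t$ satisfies $\mathbb E\,e(F)\ge1-\rho_{t+1}(G)$.*

### 5.2 ACM descends to the floor

**Theorem 2.** *Let $\tau=\min\{t,\lfloor n/2\rfloor-1\}\ge1$. For all $f$ and $\sigma$,*
$$\mathbb E\,e(\mathbf H^{(t)})\le\frac{\log(3\sqrt m/\sigma)}{\tau}. \tag{4}$$
*Moreover, for every integer $0\le r<\tau$,*
$$\mathbb E\,e(\mathbf H^{(t)})\le1-\rho_r(G)+\frac{r\log(1/p)+\log(3/\sigma)}{\tau-r}. \tag{5}$$

Bound (4) limits the delay on every undirected graph. The error term in (5) does not involve $m$.

For uniform inputs, Proposition 3 and (5) show that ACM smooths at least as much as any odd network of depth $r-1$, up to that error term. Thus wide, deep ACM retains only the disagreement that locality forces on all such networks.

### 5.3 The graphs on which ACM resists over-smoothing

A family $\mathcal F$ of graphs is *hyperfinite* if for every $\eta>0$ there is a $k$ with the following property. Each $m$-node graph in $\mathcal F$ splits into components of at most $k$ nodes after the removal of at most $\eta m$ edges.

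**Theorem 3.** *Let $\mathcal F$ be a family of connected graphs of degree at most $\Delta$, with a fixed choice of standard weights.*

1. *Suppose $\mathcal F$ is hyperfinite. For all $\varepsilon,\sigma\in(0,1]$ there is a $t_0$ such that $\mathbb E\,e(\mathbf H^{(t)})\le\varepsilon$ for all $t,n\ge t_0$, all $G\in\mathcal F$ and all $f$.*
2. *Suppose $\mathcal F$ is not hyperfinite. There is an $\varepsilon_0>0$ such that, for every $t$, some $G\in\mathcal F$ has $\mathbb E\,e(\mathbf H^{(t)})\ge\varepsilon_0$ for uniform inputs of every width.*
3. *Let $G_1,G_2,\ldots\in\mathcal F$ be such that $\rho_r(G_s)$ converges for every $r$, as always holds along a subsequence. Put $\rho_*=\sup_r\lim_s\rho_r(G_s)$. For uniform inputs,*
$$\lim_{t,n\to\infty}\ \limsup_{s\to\infty}\ \big|\mathbb E\,e(\mathbf H^{(t)}_{G_s})-(1-\rho_*)\big|=0 .$$

Under plain averaging, the Dirichlet energy tends to zero uniformly on every bounded-degree family (Appendix A). In this sense, wide ACM differs qualitatively from plain averaging exactly on the families that are not hyperfinite.

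## 6 Examples

We use a fixed choice of standard weights throughout this section.

**Planar graphs.** Planar graphs of bounded degree are hyperfinite [25]. On them, a depth and width independent of $m$ suffice for over-smoothing.

**Expanders.** Here the logarithmic delay is attained.

**Corollary 1.** *Consider graphs of degree at most $\Delta$ with $\mu\le\mu_0<1$, and uniform inputs. There are $c,C>0$ such that the following hold for $m\ge C$.*

1. *For $t\le c\log m$ and every width, $\mathbb E\operatorname{sd}(\mathbf H^{(t)})^2\ge\mathbb E\,e(\mathbf H^{(t)})\ge(1-\mu_0)/2$.*
2. *For $n\ge C\log m$, with probability at least $1-1/m$, we have $\operatorname{diam}(\mathbf H^{(t)})\le1/m$ for all $t\ge C\log m$.*

Plain averaging has $\operatorname{sd}\le\mu_0^t$ on these graphs. ACM thus raises the depth of over-smoothing from a constant to $\Theta(\log m)$.

**Regular graphs of large girth.** Here the surviving disagreement is explicit.

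**Corollary 2.** *Let $G_s$ be connected $d$-regular graphs with girth tending to infinity, with adjacency matrices $A$ and weights $P=(I+A)/(d+1)$. The limit in Theorem 3(3) is*
$$1-\rho_*=\frac{d-2\sqrt{d-1}}{d+1}.$$

## 7 Conclusion

At sufficient width, aggregation over spheres delays over-smoothing by at most a logarithmic number of relaxation times $1/\gamma$. On large bounded-degree graphs it retains exactly the disagreement forced by locality, and this vanishes precisely on hyperfinite families.

We have not shown that our conditions on the width are necessary. It remains open whether width $O(\log m)$ suffices in Theorem 1 for every gap, and whether Theorem 3(1) holds at each fixed width $n\ge3$. Our results concern distances between features, so they do not by themselves bound the accuracy of a trained classifier.

## Appendix A Details of the Model

**Reduction to the sphere.** The aggregation of [1] multiplies $\mathbf H$ by a matrix $L$. It then replaces each row $y$ by $y/\sqrt{yUy^\top}$, where $U$ is positive definite. The substitution $y\mapsto yU^{1/2}$ commutes with $L$ and turns this into normalization onto the unit sphere. Our noise and distances refer to these coordinates.

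The two attention-free choices are
$$L=(1-\lambda)I+\lambda\tilde D^{-1}\tilde A,\qquad L=(1-\lambda)I+\lambda\tilde D^{-1/2}\tilde A\tilde D^{-1/2}.$$
Here $\lambda\in(0,1]$, $\tilde A=A+I$, and $\tilde D$ is the degree matrix of $\tilde A$. Positive rescaling of a row of $L$ does not change the layer, so we may normalize $L$ to a stochastic matrix $P$.

The matrix $w$ is then proportional to $\tilde DL$ in the first case and to $L$ in the second. Both are symmetric. If degrees are at most $\Delta$, there is a $c_0=c_0(\Delta,\lambda)>0$ with
$$p\ge c_0,\qquad \frac{c_0}{m}\le w_{ij}\le\frac1{c_0m}\quad\text{whenever }w_{ij}>0. \tag{6}$$

**The gap.** If $\|Pv\|_\pi=\|v\|_\pi$, then equality in Jensen's inequality makes $v$ constant on each closed neighborhood. Hence $v$ is constant, and $\mu<1$.

**Proof of (3).** We have $\mathcal E=1-\sum_i\pi_i\langle x_i,(Px)_i\rangle\ge e$. Also $e\le1-|\pi(x)|\le1-|\pi(x)|^2=\operatorname{sd}^2$.

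Put $\beta=\min_iP_{ii}$. The operator $P$ is self-adjoint with spectrum in $[2\beta-1,1]$. On this interval $2\beta(1-s)\le1-s^2$. Therefore
$$2\beta\mathcal E\le1-\|Px\|_\pi^2\le1-(1-e)^2\le2e .$$

The same spectral inclusion gives $\mathcal E(P^t\mathbf H)\le\max_{2\beta-1\le s\le1}s^{2t}(1-s)$. This tends to zero uniformly under (6).

## Appendix B Proofs

### B.1 Proof of Proposition 1

For $\varepsilon>0$, replace every normalization, including that of the input, by
$$y\mapsto y/\tilde\ell,\qquad \tilde\ell=\sqrt{|y|^2+\varepsilon^2}.$$
Mark the resulting features, lengths and gains by a tilde. Each $\tilde x_i^{(t)}$ is a smooth function of $z$, with norm at most one and bounded first derivatives. The regularized normalization has Jacobian $(I-vv^\top)/\tilde\ell$, where $v=y/\tilde\ell$ satisfies $|v|\le1$.

By the chain rule,
$$\frac{\partial\tilde x_i^{(t)}}{\partial z_k}=\sum_{i=i_t,\ldots,i_0=k}\frac{\prod_{s=1}^tP_{i_si_{s-1}}}{\prod_{s=0}^t\tilde\ell^{(s)}_{i_s}}\;B_t\cdots B_0 .$$
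Here $B_s=I-v_sv_s^\top$ depends on the walk and has norm at most one. The scalar coefficients are nonnegative and sum to $\tilde K_{ik}^{(t)}$.

For each walk, telescoping gives
$$I-B_t\cdots B_0=\sum_{s=0}^tv_sv_s^\top B_{s-1}\cdots B_0 .$$
Each summand has trace $v_s^\top B_{s-1}\cdots B_0v_s\le1$. Hence, for every input,
$$\operatorname{tr}\frac{\partial\tilde x_i^{(t)}}{\partial z_k}\ge(n-t-1)\,\tilde K_{ik}^{(t)} .$$

Gaussian integration by parts now yields
$$\mathbb E\langle g_k,\tilde x_i^{(t)}\rangle=\frac\sigma n\,\mathbb E\operatorname{tr}\frac{\partial\tilde x_i^{(t)}}{\partial z_k}\ge\frac{\sigma(n-t-1)}n\,\mathbb E\tilde K_{ik}^{(t)}\ge0 .$$
The random vectors $g_1,\dots,g_m$ are orthonormal for the inner product $\mathbb E\langle\cdot,\cdot\rangle$. By Bessel's inequality, the squares of the left sides sum over $k$ to at most one. This proves the claimed bound for $\tilde K^{(t)}$, uniformly in $\varepsilon$.

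We remove the regularization by induction on $t$. Suppose that all lengths in layers before $t$ are almost surely positive. As $\varepsilon\to0$, we then have $\tilde\ell_i^{(t)}\to\ell_i^{(t)}$ almost surely. Moreover, $\tilde\ell_i^{(t)}\tilde K_{ii}^{(t)}$ tends to a positive limit, namely $1$ if $t=0$ and $(PK^{(t-1)})_{ii}$ otherwise.

Thus $\tilde K_{ii}^{(t)}\to\infty$ on the event $\ell_i^{(t)}=0$. By Fatou's lemma this event is null. It follows that $\tilde K^{(t)}\to K^{(t)}$ almost surely, and Fatou's lemma gives the bound for $K^{(t)}$. The bound for $h_i^{(t)}$ follows by Cauchy–Schwarz. ∎

### B.2 Proof of Proposition 2

Equip $\mathbb R\times\mathbb R^n$ with the form $[(a,v),(a',v')]=aa'-\langle v,v'\rangle$ and the cone $\mathcal C=\{(a,v):a\ge|v|\}$. Let $\mathcal O$ be the group of linear maps preserving both. The first rows of its elements are exactly the vectors $(\cosh r,\,u\sinh r)$ with $r\ge0$ and $|u|=1$.

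Put $\xi_i=(1,x_i)/h_i$ and $\xi_i'=(1,x_i')/h_i'$. These vectors lie on the boundary of $\mathcal C$. So for $\Lambda\in\mathcal O$ we can write
$$\Lambda\xi_i=b_i(1,y_i),\qquad \Lambda\xi'_i=b'_i(1,y'_i),$$
with $b_i,b_i'>0$ and unit vectors $y_i,y_i'$. In this notation, $N(\mathbf H,h)=\inf_\Lambda\|b\|_\pi$ and $N(\mathbf H',h')=\inf_\Lambda\|b'\|_\pi$.

**Lemma 1.** *For every $\Lambda\in\mathcal O$ and every $i$, we have $2b_i'\le(Pb)_i+|(P(by))_i|$.*

*Proof.* Let $u$ be a unit vector. By Cauchy–Schwarz,
$$\sum_jP_{ij}\frac{|x_j-u|^2}{h_j}\ge\frac{|\ell_ix_i'-u|^2}{(Ph)_i}=\frac{(1-\ell_i)^2+\ell_i|x_i'-u|^2}{\ell_ih_i'}\ge\frac{|x_i'-u|^2}{h_i'} .$$
Since $|x_j-u|^2/h_j=2[\xi_j,(1,u)]$, this says that $[(P\xi)_i-\xi_i',(1,u)]\ge0$ for all unit $u$. Equivalently, $(P\xi)_i-\xi_i'\in\mathcal C$. Applying $\Lambda$ gives
$$(Pb)_i-b_i'\ge|(P(by))_i-b_i'y_i'|\ge|(P(by))_i|-b_i'. \qquad ∎$$

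We now prove the first inequality of the proposition. Invariance of the form gives
$$\frac{|x_i-x_j|^2}{2h_ih_j}=[\xi_i,\xi_j]=b_ib_j(1-\langle y_i,y_j\rangle)\le2b_ib_j .$$
Therefore
$$\operatorname{sd}(\mathbf H)^2=\frac12\sum_{i,j}\pi_i\pi_j|x_i-x_j|^2\le2\,\pi(hb)^2\le2\|h\|_\pi^2\|b\|_\pi^2 .$$
Taking the infimum over $\Lambda$ proves the claim.

For the second inequality, suppose first that all $x_i$ coincide. Then all $x_i'$ coincide, and $N(\mathbf H',h')=0$ by taking $u=-x_1'$ and $r\to\infty$.

Otherwise $\pi(1/h)>|\pi(x/h)|$, and
$$\|b\|_\pi\ge\pi(b)\ge\big(\pi(1/h)-|\pi(x/h)|\big)\cosh r .$$
The infimum in Definition 2 is therefore attained. Fix a minimizing $\Lambda$.

Composing $\Lambda$ with a suitable element of $\mathcal O$ replaces $b_i$ by $b_i(\cosh s+\langle v,y_i\rangle\sinh s)$, for any real $s$ and unit $v$. Differentiating the squared norm at $s=0$ shows that
$$\pi(b^2y)=0 .$$

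Choose a unit vector $v$ with $\langle v,\pi(by)\rangle=|\pi(by)|$, and put $\theta_i=\langle v,y_i\rangle\in[-1,1]$. By Cauchy–Schwarz,
$$\pi\big(b(1\pm\theta)\big)^2\le\pi\big(b^2(1\pm\theta)\big)\,\pi(1\pm\theta)=\|b\|_\pi^2\,\big(1\pm\pi(\theta)\big).$$
Adding the two inequalities gives
$$\pi(b)^2+|\pi(by)|^2\le\|b\|_\pi^2 .$$

Finally, Lemma 1 and (1) yield
$$\begin{aligned}
\|b'\|_\pi^2&\le\tfrac12\big(\|Pb\|_\pi^2+\|P(by)\|_\pi^2\big)\\
&\le\mu^2\|b\|_\pi^2+\tfrac\gamma2\big(\pi(b)^2+|\pi(by)|^2\big)\le\big(1-\tfrac\gamma2\big)\|b\|_\pi^2 .
\end{aligned}$$
The left side is at least $N(\mathbf H',h')^2$. ∎

### B.3 Proof of Theorem 1

The following lemma handles the final phase of convergence.

**Lemma 2.** *If $\operatorname{sd}(\mathbf H^{(T)})^2\le\gamma\pi_*/5$, then $\operatorname{diam}(\mathbf H^{(T+s)})\le\mu^s$ for all $s\ge0$.*

*Proof.* Consider one layer $\mathbf H\mapsto\mathbf H'$. Put $\alpha=\operatorname{sd}(\mathbf H)^2/\pi_*$, define $\alpha'$ likewise, and assume $\alpha<\gamma$. Every $j$ satisfies $|x_j-\pi(x)|^2\le\alpha$. Hence $\operatorname{diam}(\mathbf H)\le2\sqrt\alpha$, and
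$$\ell_i^2=1-\sum_jP_{ij}|x_j-(Px)_i|^2\ge1-\sum_jP_{ij}|x_j-\pi(x)|^2\ge1-\alpha .$$

Nonzero vectors satisfy $\big|a/|a|-b/|b|\big|^2\le|a-b|^2/(|a||b|)$. Apply this to all pairs of rows of $P\mathbf H$, and use $\operatorname{sd}(P\mathbf H)\le\mu\operatorname{sd}(\mathbf H)$. We obtain
$$\alpha'\le\frac{\mu^2\alpha}{1-\alpha}\le\alpha,\qquad\text{and therefore}\qquad\frac{\alpha'}{\gamma-\alpha'}\le\mu^2\frac{\alpha}{\gamma-\alpha}.$$
At depth $T$ the ratio $\alpha/(\gamma-\alpha)$ is at most $1/4$. At depth $T+s$ we thus have $\alpha\le\mu^{2s}/4$. ∎

*Proof of Theorem 1.* By Definition 1, $h_i^{(s)}=(Ph^{(s-1)})_i/\ell_i^{(s)}$ and $h_i^{(0)}=1/|z_i|$. Taking $r=0$ in Definition 2 gives
$$N(\mathbf H^{(0)},h^{(0)})\le\|z\|_\pi\le1+\|g\|_\pi .$$
For $t+1\le n/2$, Propositions 1 and 2 then show that, almost surely,
$$\operatorname{sd}(\mathbf H^{(t)})\le\sqrt2\,\|h^{(t)}\|_\pi\,(1+\|g\|_\pi)\,e^{-\gamma t/4}.$$

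By Proposition 1,
$$\mathbb E\|h^{(t)}\|_\pi\le\sum_i\sqrt{\pi_i}\,\mathbb Eh_i^{(t)}\le2m/\sigma .$$
The variable $\|g\|_\pi$ has mean at most one, and it is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbb P(\|g\|_\pi>2)\le e^{-n/2}$. Since $\operatorname{sd}\le1$ always,
$$\mathbb E\operatorname{sd}(\mathbf H^{(t)})\le\frac{6\sqrt2\,m}{\sigma}e^{-\gamma t/4}+e^{-n/2}\le\frac{10m}\sigma e^{-\gamma t/4}.$$
This is part 1.

For part 2, apply Markov's inequality at depth $T$. With probability at least $1-\delta$,
$$\operatorname{sd}(\mathbf H^{(T)})\le\tfrac{10}{23}\sqrt{\gamma\pi_*}\le\sqrt{\gamma\pi_*/5}.$$
Lemma 2 completes the proof. ∎

### B.4 Proof of Proposition 3

Let $F'$ be the result of applying one ACM layer to $F$. It is an odd network of depth $t+1$, and
$$1-e(F)=\sum_{i,j}w_{ij}\langle F_i',F_j\rangle .$$
By oddness, $\mathbb EF_i=\mathbb EF_i'=0$.

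Reveal the inputs one node at a time. Let $D_k$ denote conditional expectation given the first $k$ inputs, minus conditional expectation given the first $k-1$. Put
$$Y_{ik}=(\mathbb E|D_kF_i|^2)^{1/2},\qquad Y'_{ik}=(\mathbb E|D_kF'_i|^2)^{1/2}.$$
Martingale differences are orthogonal, so both matrices have unit rows and $\mathbb E\langle F_i',F_j\rangle\le\langle Y_i',Y_j\rangle$. By independence, $D_k$ annihilates every function that does not depend on input $k$. Hence both matrices are $(t+1)$-local profiles.

The matrix $Z_{ik}=\big((Y_{ik}^2+(Y'_{ik})^2)/2\big)^{1/2}$ is also such a profile. By Cauchy–Schwarz, $Y'_{ik}Y_{jk}+Y_{ik}Y'_{jk}\le2Z_{ik}Z_{jk}$. Since $w$ is symmetric,
$$1-\mathbb E\,e(F)\le\operatorname{val}(Z)\le\rho_{t+1}(G). \qquad ∎$$

### B.5 Proof of Theorem 2

Put $a_s=1-e(\mathbf H^{(s)})=\sum_i\pi_i\ell_i^{(s+1)}$. Symmetry of $w$ gives
$$a_s=\sum_{i,j}w_{ij}\langle x_i^{(s+1)},x_j^{(s)}\rangle=\sum_j\pi_j\big\langle(Px^{(s+1)})_j,x_j^{(s)}\big\rangle\le a_{s+1}. \tag{7}$$

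By Proposition 1, the gains are almost surely defined up to depth $\tau$. Jensen's inequality gives
$$\mathbb E\log K^{(\tau)}_{ik}\le\log\frac2\sigma,\qquad \mathbb E\log h_i^{(\tau)}\le\log\frac{2\sqrt m}\sigma,\qquad \mathbb E\log|z_k|\le\log\sqrt2 . \tag{8}$$

**Proof of (4).** For $s<\tau$, concavity of the logarithm and stationarity of $\pi$ give
$$\pi(\log h^{(s+1)})-\pi(\log h^{(s)})\ge-\pi(\log\ell^{(s+1)})\ge1-a_s\ge1-a_t .$$
Summing over $s$ yields
$$\tau\,e(\mathbf H^{(t)})\le\pi(\log h^{(\tau)})+\pi(\log|z|).$$
Take expectations, and use (8) and $2\sqrt2<3$.

**Proof of (5).** Let $Y$ be an $r$-local profile of value $\rho=\rho_r(G)$. Define
$$R_{ik}=\sum_jw_{ij}Y_{jk},\qquad q_{ik}=Y_{ik}R_{ik}/\rho .$$
Then $q$ is a probability distribution on pairs of nodes. Since $w_{ii}>0$, it has the same support as $Y$. All sums below are restricted to terms in which the entries of $Y$ are positive.

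Lengths after layer zero are at most one. Hence $K^{(s)}\ge P^sK^{(0)}$ entrywise. As $P$ has a positive diagonal,
$$K_{ik}^{(s)}\ge p^s/|z_k|\qquad\text{whenever }q_{ik}>0\text{ and }r\le s\le\tau . \tag{9}$$
For these $s$ we can therefore define
$$\Phi_s=\sum_{i,k}q_{ik}\log K_{ik}^{(s)} .$$

**Lemma 3.** *For $r\le s<\tau$, we have $\Phi_{s+1}-\Phi_s\ge\log(\rho/a_s)$.*

*Proof.* Put $c_i=\pi_i\ell_i^{(s+1)}$. Then $\sum_ic_i=a_s$, and
$$c_iK_{ik}^{(s+1)}\ge\sum_j\frac{w_{ij}Y_{jk}}{R_{ik}}\cdot\frac{R_{ik}K_{jk}^{(s)}}{Y_{jk}} .$$
The first factors sum to one. Take logarithms, apply Jensen's inequality, and average with weights $q_{ik}$. This gives
$$\Phi_{s+1}+\sum_{i,k}q_{ik}\log c_i\ge\sum_{i,j,k}\frac{w_{ij}Y_{ik}Y_{jk}}\rho\Big(\log R_{ik}+\log K_{jk}^{(s)}-\log Y_{jk}\Big).$$
The weights on the right are symmetric in $i$ and $j$. So the right side equals $\Phi_s+\sum_{i,k}q_{ik}\log(R_{ik}/Y_{ik})$.

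Using $R_{ik}/Y_{ik}=\rho\,q_{ik}/Y_{ik}^2$, we obtain
$$\Phi_{s+1}-\Phi_s\ge\log\frac\rho{a_s}+\sum_{i,k}q_{ik}\log\frac{q_{ik}}{c_iY_{ik}^2/a_s}.$$
The numbers $c_iY_{ik}^2/a_s$ sum to one. The last sum is thus a relative entropy, and it is nonnegative. ∎

By (7), each increment in Lemma 3 is at least $\log(\rho/a_t)\ge1-a_t/\rho$. Sum the increments and apply (9) at $s=r$:
$$(\tau-r)\Big(1-\frac{a_t}\rho\Big)\le\sum_{i,k}q_{ik}\big(\log K_{ik}^{(\tau)}+\log|z_k|\big)+r\log\frac1p .$$
The weights $q_{ik}$ are deterministic. By (8), the right side has expectation at most $\log(3/\sigma)+r\log(1/p)$. Since $\rho\le1$,
$$\rho-\mathbb Ea_t\le\frac{r\log(1/p)+\log(3/\sigma)}{\tau-r}.$$
This is (5). ∎

### B.6 Proof of Theorem 3

**Lemma 4.** *The family $\mathcal F$ is hyperfinite if and only if $\sup_{G\in\mathcal F}(1-\rho_r(G))\to0$ as $r\to\infty$.*

*Proof.* Suppose that removing at most $\eta m$ edges leaves components of at most $k$ nodes. Choose a root in each component. Let $Y_i$ be the coordinate vector of the root of the component containing $i$. This profile is $k$-local, and (6) gives $1-\operatorname{val}(Y)\le2\eta/c_0$.

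Conversely, let $Y$ be $r$-local with $1-\operatorname{val}(Y)\le\eta$. Then $\sum_{i,j}w_{ij}|Y_i-Y_j|^2\le2\eta$. Draw an infinite sequence of independent uniform pairs $(k,u)\in\{1,\dots,m\}\times[0,1]$. Node $i$ accepts a pair if $u<Y_{ik}^2$, and it takes as its label the $k$ of the first pair it accepts.

If the first pair accepted by either $i$ or $j$ is accepted by both, their labels agree. The labels therefore differ with probability at most
$$\frac{\sum_k|Y_{ik}^2-Y_{jk}^2|}{\sum_k\max(Y_{ik}^2,Y_{jk}^2)}\le|Y_i-Y_j|\,|Y_i+Y_j|\le2|Y_i-Y_j| .$$
By Cauchy–Schwarz, some labeling has weight at most $2\sqrt{2\eta}$ on edges with different labels. By (6), there are at most $2\sqrt{2\eta}\,m/c_0$ such edges.

Remove these edges. All nodes with label $k$ lie within distance $r$ of $k$. Every remaining component thus has at most $(\Delta+1)^r$ nodes. ∎

*Proof of Theorem 3.* For part 1, use Lemma 4 to choose $r$ with $1-\rho_r\le\varepsilon/2$ throughout $\mathcal F$. Since $p\ge c_0$, the error term in (5) is at most $\varepsilon/2$ for all large $t$ and $n$, uniformly in $G$ and $f$.

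For part 2, the supremum in Lemma 4 is nonincreasing in $r$ and has a positive limit $2\varepsilon_0$. Given $t$, choose $G$ with $1-\rho_{t+1}(G)\ge\varepsilon_0$ and apply Proposition 3.

For part 3, Proposition 3 gives $\liminf_s\mathbb E\,e(\mathbf H^{(t)}_{G_s})\ge1-\rho_*$ for all $t$ and $n$. For the upper bound, take limits in (5): first $s\to\infty$, then $t,n\to\infty$, and finally $r\to\infty$. ∎

### B.7 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $Y$ be an $r$-local profile with columns $Y^k$. Let $B(k,r)$ be the ball of radius $r$ about $k$. We have $\sum_k\|Y^k\|_\pi^2=1$, and Cauchy–Schwarz gives $\pi(Y^k)^2\le\pi(B(k,r))\,\|Y^k\|_\pi^2$. Therefore
$$\operatorname{val}(Y)=\sum_k\langle Y^k,PY^k\rangle_\pi\le\mu+(1-\mu)\max_k\pi(B(k,r)).$$

By (6), $\pi(B(k,r))\le(\Delta+1)^{r+1}/(c_0m)$. This is at most $1/2$ for $r=t+1$, $t\le c\log m$ and large $m$, if $c$ is small enough. Proposition 3 and (3) give part 1.

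Part 2 is Theorem 1(2) with $\sigma=1$ and $\delta=1/m$, since $\gamma\ge1-\mu_0^2$ and $\pi_*\ge c_0/m$. ∎

*Proof of Corollary 2.* Suppose the girth exceeds $2r+1$. Every ball of radius $r$ is then a ball of the $d$-regular tree. Let $\theta_r$ be the largest eigenvalue of $(I+A)/(d+1)$ restricted to that ball. Since $\pi$ is uniform, the column expansion above gives $\rho_r\le\theta_r$.

The unit Perron eigenvector $\varphi$ of the ball is radial. So $Y_{ik}=\varphi(\operatorname{dist}(i,k))$, extended by zero, is an $r$-local profile of value $\theta_r$. Hence $\rho_r=\theta_r$.

The adjacency operator of the infinite $d$-regular tree has norm $2\sqrt{d-1}$ [26]. It follows that $\theta_r$ increases to $(1+2\sqrt{d-1})/(d+1)$. ∎
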